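# Reinforcement Learning for Mean–Variance Asset-Liability Management in Nonlinear Markets: The Sharp Horizon Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the terminal-cost linear-quadratic (LQ) problem behind mean–variance asset-liability management. Returns and the liability may depend arbitrarily on the past, and the learner has only a simulator. Let $T$ be the number of periods, $\chi$ the condition number and $\varepsilon\le1/\chi$ the accuracy. We prove that, for large $T$, the optimal number of simulator calls per decision is
$$T^{\log_2(\sqrt\chi\,\ln(1/\varepsilon))+O(1)},$$
where the $O(1)$ term lies between $-7$ and $5$. Thus the problem is polynomial in the horizon at every fixed accuracy, but no method has a degree independent of the accuracy. The upper bound comes from a policy evaluation scheme that works on several time scales. The lower bound holds for every adaptive algorithm. In the financial application, the leading term of the exponent is determined by the Sharpe ratio and the accuracy.

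## 1 Introduction

Mean–variance analysis began with Markowitz (1952). Li and Ng (2000) solved the multi-period problem for independent returns. Schweizer (1995) and Černý and Kallsen (2009) described the optimal strategy for dependent returns by backward recursions. Wang and Zhou (2020) brought reinforcement learning (RL) to the subject, Cui et al. (2023) treated discrete time, and Huang et al. (2024) proved regret bounds in a Black–Scholes market.

Our starting point is Li (2024), who added a liability. In a model with constant coefficients, that paper derives the optimal Gaussian policy and argues that policy improvement reaches it after $T$ rounds. It proposes a policy iteration method for nonlinear systems as the next problem. We take up the case in which wealth remains linear in the portfolio but the market and the liability are arbitrary. The value function then has no finite parametrization, and $T$ nested rounds of simulation cost exponentially much. How much simulation is actually needed?

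General methods do not answer this question. The bounds for scenario trees (Shapiro and Nemirovski (2005)), sparse sampling (Kearns et al. (2002)) and dynamic stochastic approximation (Lan and Zhou (2021)) are exponential in $T$. Zhang and Jaillet (2025) and Cetin et al. (2025) obtained a horizon-free cost per decision when a total error $\varepsilon T$ is allowed. At a fixed total error, their bounds are exponential in a power of $T$. Şen et al. (2026), Grill et al. (2019) and Meunier et al. (2025) obtained polynomial dependence on the accuracy in related nested problems, for a fixed number of stages or a fixed discount factor.

We determine the degree of the dependence on $T$ up to an absolute additive constant. Chebyshev iteration solves a least-squares problem of condition number $\chi$ in order
$$D=\sqrt\chi\,\ln(1/\varepsilon)$$
steps. Nesting one simulation per step would give a degree proportional to $D$. We show that the true degree is $\log_2D+O(1)$. The lower bound uses one risky asset and no liability. Hence a liability, however complicated, changes the worst-case degree by at most a constant.

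Several ingredients are classical. The value of a policy has only second-order error near the optimum, which is the reason for the fast convergence of policy iteration (Hewer (1971)). We use the ballot theorem (Feller (1968)) and a version of the heavy-path decomposition of Sleator and Tarjan (1983). Our hard market mixes arithmetic and harmonic means, as laminates do in the theory of composites (Milton (2002)). Ben-David and Blais (2020) used Hellinger distance to account for partial information in composed query problems. The new steps are Theorem 3 and Lemma 4. They show from both sides that doubling the order of approximation costs one factor of $T$.

The results are asymptotic in $T$. We do not estimate how large $T$ must be, and we make no claim that the algorithm is practical.

Section 2 states the main theorems and Section 3 applies them to asset-liability management. Section 4 gives the algorithm, Section 5 gives the hard market, and Section 6 concludes. The proofs are in the appendices.

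## 2 Formulation

Observations $z_1,\dots,z_T$ take values in standard Borel spaces. The law of $z_{t+1}$ given the history $h_t=(z_1,\dots,z_t)$ is arbitrary, and $\mathbb E_t$ denotes expectation given $h_t$. Consider
$$x_{t+1}=x_t+b_t'u_t\quad(0\le t<T),\qquad V^*=\min_u\ \mathbb E(x_T-y)^2 .\tag{1}$$
The control $u_t$ has at most $m$ coordinates and is chosen after seeing $h_t$. The vector $b_t$ is a function of $h_{t+1}$, and $y$ is a function of $h_T$. Fix $m\ge1$ and $\kappa\ge2$, and assume the following.

**(A1)** $|x_0|\le1$, $\mathbb Ey^4\le1$, and $\mathbb E_te^{|b_t|/\kappa}\le2$ at every history.

**(A2)** At every history $h_s$, every adapted square-integrable $u$ satisfies
$$\frac1\chi\,\mathbb E_s\sum_{t\ge s}|u_t|^2\le\mathbb E_s\Big(\sum_{t\ge s}b_t'u_t\Big)^2\le\mathbb E_s\sum_{t\ge s}|u_t|^2 .$$

Write $\mathcal Bu=\sum_tb_t'u_t$, and let $\|\cdot\|$ be the $L^2$ norm. By (A2) there is a unique optimal control $u^*$, and $\mathcal Bu^*$ is the orthogonal projection of $y-x_0$ on the range of $\mathcal B$. Therefore
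$$\mathbb E(x_T-y)^2-V^*=\|\mathcal B(u-u^*)\|^2 .\tag{2}$$

A *simulator call* takes a history $h_t$ and returns a fresh sample of $z_{t+1}$, together with $b_t$ and, if $t+1=T$, with $y$. The learner knows $T,\chi,\varepsilon,\kappa,x_0$ and may randomize. At each date it sees the real history and the past $b$'s, calls the simulator, and chooses $u_t$.

Let $Q(T,\chi,\varepsilon)$ be the least $Q$ for which one learner, making at most $Q$ calls at each date, has expected cost at most $V^*+\varepsilon$ in every system satisfying (A1) and (A2). Recall that $D=\sqrt\chi\ln(1/\varepsilon)$.

**Theorem 1.** *Let $\chi>1$ and $0<\varepsilon\le1/64$. For all sufficiently large $T$,*
$$Q(T,\chi,\varepsilon)\le T^{\log_2D+5}.$$
*The learner calls the simulator only at histories that it has observed or generated.*

*Proof.* See Appendix C. □

**Theorem 2.** *Let $\chi\ge64$, $0<\varepsilon\le1/\chi$ and $D\ge128$. For all sufficiently large $T$,*
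$$Q(T,\chi,\varepsilon)\ge T^{\log_2D-7}.$$
*This holds already for the first decision, with one control and $y=0$. It remains true if the learner may request the exact one-step law at any history.*

*Proof.* See Section 5 and Appendix E. □

In particular, no learner has cost $f(\chi,\varepsilon)T^c$ with $c$ independent of $\varepsilon$, whatever the function $f$.

## 3 Mean–Variance Model of Asset-Liability Management

An investor holds amounts $\hat u_t$ in risky assets with excess returns $r_t$, so that wealth follows $X_{t+1}=r_fX_t+r_t'\hat u_t$. The terminal liability $l_T$ is any function of the history. As in Li (2024), a Lagrange multiplier $\gamma$ reduces the mean–variance problem for the surplus to
$$\min_{\hat u}\ \mathbb E(X_T-l_T-\gamma)^2 .\tag{3}$$
Put $x_t=r_f^{T-t}X_t-\gamma$ and $y=l_T$. Choose the unit of money so that $|x_0|\le1$ and $\mathbb Ey^4\le1$.

We may multiply $r_t$ by any known invertible matrix depending on $h_t$, for example to remove a known volatility. Assume that after this normalization
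$$I\preceq\mathbb E_t[r_tr_t']\preceq\nu I,\qquad\mathbb E_te^{|r_t|/\kappa}\le2,\qquad\prod_{t<T}(1+\mathrm{SR}_t^2)\le R\tag{4}$$
along every history. Here $\mathrm{SR}_t$ is the largest conditional one-period Sharpe ratio.

For independent returns the product equals $1+S^2$, where $S$ is the best Sharpe ratio over the whole horizon. In Li's model with Gaussian noise, it stays bounded when a fixed investment period is divided into more and more rebalancing dates. This is the meaning of $T\to\infty$ here.

**Proposition 1.** *Let $R\ge8$, $\nu\ge1$, $0<\varepsilon\le1/(8R)$ and $D_0:=\sqrt R\ln(1/\varepsilon)\ge64$. Let $Q$ be the optimal number of calls per date for solving (3) within $\varepsilon$ in all markets satisfying (4). For all sufficiently large $T$,*
$$\log_2D_0-6\ \le\ \frac{\ln Q}{\ln T}\ \le\ \log_2D_0+6+\log_2\big(\sqrt\nu\,(1+\sqrt{\ln R})\big).$$

*Proof.* See Appendix F. □

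With $R=1+S^2$ and $\nu$ fixed, the degree is therefore asymptotic to $\log_2(S\ln(1/\varepsilon))$. By (2), the mean and standard deviation of the learner's surplus are within $\sqrt\varepsilon$ of those of the efficient surplus.

## 4 Reinforcement Learning Algorithm

In this section and Appendices A–C, constants may depend on $m,\kappa,\chi,\varepsilon$ and on other fixed parameters. They never depend on $T$, the system or the history. A quantity is *negligible* if it is $O(T^{-p})$ for every $p$.

### 4.1 Policy improvement and policy convergence

Add the penalty $\theta^{-1}\mathbb E\sum_t|u_t|^2$ to (1). The Riccati recursion is $P_T=1$ and
$$\begin{aligned}G_t&=\mathbb E_t[P_{t+1}b_tb_t'],&H_t&=\mathbb E_t[P_{t+1}b_t],\\K_t&=\theta(I+\theta G_t)^{-1}H_t,\qquad&P_t&=\mathbb E_tP_{t+1}-H_t'K_t.\end{aligned}\tag{5}$$
We treat these as formal power series in $\theta$, so no convergence is required. A superscript $(n)$ denotes the coefficient of $\theta^n$. Thus $P^{(0)}=1$, $K^{(0)}=0$ and $K^{(1)}_t=\mu_t:=\mathbb E_tb_t$.

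For any series $\widetilde K_t$ without constant term, completing the square gives
$$\mathbb E_t[P_{t+1}(1-b_t'\widetilde K_t)^2]+\theta^{-1}|\widetilde K_t|^2=P_t+(\widetilde K_t-K_t)'(\theta^{-1}I+G_t)(\widetilde K_t-K_t).\tag{6}$$
A gain that is correct through order $d$ therefore determines the value through order $2d$.

For bounded $y$, define
$$Y_{s,t}=\prod_{s\le r<t}(1-b_r'K_r),\qquad v_t=\theta(I+\theta G_t)^{-1}\mathbb E_t[b_t\,y\,Y_{t+1,T}].$$
The feedback $u_t=v_t-K_tx_t$ then equals
$$u_t=v_t-K_t\Big(x_0Y_{0,t}+\sum_{r<t}b_r'v_r\,Y_{r+1,t}\Big).\tag{7}$$

**Lemma 1.** *For each $n_0\ge1$ there are numbers $c_1,\dots,c_{n_0}$, depending only on $n_0$ and $\chi$, such that*
$$\Big\|\mathcal B\Big(\sum_{n=1}^{n_0}c_nu^{(n)}-u^*\Big)\Big\|\le2e^{-2n_0/\sqrt\chi}\,\|y-x_0\|.$$

*Proof.* See Appendix B. □

It remains to estimate the coefficients. We say that a function $X$ of the history has *cost exponent $c$* if, for all $\eta,p>0$, some procedure returns at any given history a sample $\widehat X$ with
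$$|\widehat X|=O(T^\eta),\qquad|\mathbb E\widehat X-X|=O(T^{-p}),$$
using $O(T^{c+\eta})$ calls. The bounds on the size and on the number of calls must hold surely.

**Theorem 3.** *For each fixed $n\ge1$, $P^{(n)}$ has cost exponent $\log_2(n+1)$ and $K^{(n)}$ has cost exponent $\log_2n$.*

*Proof.* See Appendix C. □

### 4.2 Algorithm design

A direct rollout based on (6) visits $T$ dates and uses about $T$ samples of the gain at each. This costs $T^2$ per doubling of the order, which gives twice the optimal exponent. Two devices remove the loss.

**Windows.** Fix $n\ge1$ and a starting history $h_s$. Put $N=n+1$ and $d=\lceil n/2\rceil\le N/2$. For $1\le i\le d$, let $\ell_i$ be the largest power of two with
$$\ell_i\le T^{\log_2(2(N-i)/N)}.\tag{8}$$
Then $T\ge\ell_1\ge\dots\ge\ell_d\ge1$. Let $\mathcal P_i$ divide $\{s,\dots,T-1\}$ into consecutive windows of length $\ell_i$, the last possibly shorter. These partitions are nested. Cheap low-order gains will be used over long windows, and expensive high-order gains over short ones.

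For an interval $J=[t_1,t_2)$, write
$$a_t^{(i)}=-2b_t'K_t^{(i)},\qquad a_J^{(i)}=\sum_{t\in J}a_t^{(i)},\qquad\Delta_JX=X_{t_2}-X_{t_1}.$$

**Lemma 2.** *$P_s^{(n)}$ is a linear combination of expressions $\mathbb E_s\sum_J\alpha_J\beta_J\gamma_J$. The coefficients and the number of expressions depend only on $n$ and the number of controls. Each expression is of one of two kinds.*

1. *$J=\{t\}$ runs over single dates, and $\alpha_J,\beta_J$ are coordinates of $K_t^{(i)},K_t^{(j)}$ with $i,j\le d$.*
2. *$J$ runs over $\mathcal P_i$ for some $i\le d$, and $\alpha_J=a_J^{(i)}$. The factor $\beta_J$ is either $a_J^{(j)}$ with $j\le i$, or $\Delta_JP^{(l)}$ with $l\le n-i$.*

*In both cases $\gamma_J$ is a product of boundedly many factors. Each factor is a coordinate of some $b_r$ or $K_r^{(j)}$ with $j\le d$, a value $P_r^{(l)}$ with $l<n$, or a sum $a_{J'}^{(j)}$ over a subinterval $J'$ of a window of $\mathcal P_j$.*

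*Proof.* See Appendix B. □

**Products.** The factors $\alpha_J$ and $\beta_J$ are square-summable, but we do not know where they are large. Suppose there are $M\le T$ indices $J$, and that we can draw independent unbiased samples of $\alpha_J,\beta_J,\gamma_J$, all bounded by $B$.

Turn each sample $\widehat\alpha_J$ into a sign with conditional mean $\widehat\alpha_J/B$, and do the same for $\beta_J$. Use these signs as the steps of two independent random walks from zero. Run the walks together, and discard $J$ as soon as either returns to zero. If neither returns within $M$ steps, say that $J$ *survives*, and let $e_J$ be the product of the signs of their final positions. Return
$$B^2\sum_{J\text{ survives}}e_J\widehat\gamma_J.\tag{9}$$

**Lemma 3.** *The estimator (9) has mean $\sum_J\alpha_J\beta_J\gamma_J$. Suppose also that $\sum_J(\alpha_J^2+\beta_J^2)\le B^2$. Then, except with negligible probability, at most $\ln^2T$ indices survive and at most $M\ln^2T$ pairs of steps are taken.*

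*Proof.* See Appendix B. □

> **Algorithm.**
>
> *Policy evaluation.* To sample $P_s^{(n)}$, simulate one path from $h_s$. Apply (9) to each sum in Lemma 2, sampling lower-order quantities recursively. Return zero if either limit in Lemma 3 is exceeded.
>
> *Policy improvement.* To sample $K_t^{(n)}$, expand (5) and use an independent sample for each factor.
>
> *Decision.* Put $n_0=\lceil D/2\rceil$. Estimate the coefficients in (7) by averaging, and play the estimate of $\sum_{n\le n_0}c_nu_t^{(n)}$.

## 5 A Hard Market

Put $R=\chi/8$ and $k=\lfloor\log_2D\rfloor-6\ge1$. There is one asset, with $r_t\in\{-1,1\}$ and $b_t=r_t/2$. Take $x_0=1$ and $y=0$.

Every return is a fair coin except the last. The conditional mean of the last return lies in $[0,\sqrt{1-1/R}]$, and it is the only unknown feature of the market. We choose it at random through a hierarchy of hidden binary labels.

Let $L=\lfloor(T-2)/k\rfloor-1$. Fix a small $\delta>0$, and let $F(x)$ be $\frac12+x/(\delta\sqrt L)$ clipped to $[\delta,1-\delta]$.

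**Blocks.** A block has a label $\omega\in\{0,1\}$ and lasts $L+1$ periods. In each of its first $L$ periods we observe two independent fair signs: the return $r$ and a non-traded signal $\zeta$. Every proper prefix $a$ of this sequence of observations carries an independent hidden fair sign $\sigma_a$. For a full sequence whose successive proper prefixes are $a_1,\dots,a_L$, put
$$S^0_\sigma=\sum_{i=1}^L\sigma_{a_i}\zeta_i,\qquad S^1_\sigma=\sum_{i=1}^L\sigma_{a_i}r_i.$$

In the remaining period we observe a fair return and an independent uniform ticket from a large finite set. The sequence and the ticket select a *child* of the block. Given $\omega$ and $\sigma$, the children receive independent labels, equal to $1$ with probability $F(S_\sigma^\omega)$. Thus the label of a block decides whether the uncertainty about its children can be hedged.

**The hierarchy.** After $r_0=1$, the market enters a root block of height $k$ whose label is a fair bit. The children of a block of height $j\ge2$ are blocks of height $j-1$, with fresh signs. The children of a block of height $1$ are *leaves*, of height $0$.

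Spare periods before the last have fair returns and no other effect. The last return has mean $0$ if the leaf reached has label $0$, and mean $\sqrt{1-1/R}$ otherwise.

After $r_0=-1$, the last return has the known mean $\sqrt{1-V_k^0}$, where
$$V_0^0=1,\quad V_0^1=\frac1R,\qquad V_{j+1}^0=\frac{V_j^0+V_j^1}2,\quad V_{j+1}^1=\frac{2V_j^0V_j^1}{V_j^0+V_j^1}.\tag{10}$$
Appendix E shows that a block of height $j$ and label $\omega$ has optimal cost close to $V_j^\omega x^2$. A good first decision must then carry information about the root label.

**Information.** Any simulator call can be answered by reading at most one leaf label. Consider an adaptive algorithm that reads at most $Q\le T^k$ distinct leaves.

For a block or leaf $v$, let $\Lambda_v^\omega$ be the probability of the labels read so far at or below $v$, given that $v$ has label $\omega$. Put
$$\pi_v=\frac{\Lambda_v^1}{\Lambda_v^0+\Lambda_v^1},\qquad\mathcal I_j=\mathbb E\sum_{v\text{ of height }j}\Big(\pi_v^{\rm final}-\frac12\Big)^2 .$$
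Clearly $\mathcal I_0\le Q/4$.

**Lemma 4.** *There is $C=C(k,\delta)$ such that, for large $T$ and $1\le j\le k$,*
$$\mathcal I_j\le\frac{C\ln^3T}{T}\Big(\mathcal I_{j-1}+\frac1T\Big).$$

*Proof.* See Appendix D. □

## 6 Conclusion

For mean–variance asset-liability management with arbitrary history dependence, the optimal simulation cost has degree $\log_2(\sqrt\chi\ln(1/\varepsilon))+O(1)$ in the horizon. It does not depend on the dimension of the market state or on the form of the liability.

Three questions remain open here: the exact additive constant, the best dependence of the prefactor on $\varepsilon$ and $\chi$, and the extension to wealth dynamics that are nonlinear in the control.

## Appendix A. An Auxiliary Lemma

**Lemma 5.** *Fix $n$. For $j\le n$, the coefficients $P^{(j)},G^{(j)},H^{(j)},K^{(j)}$ are uniformly bounded.*

*Let $X$ be either $P^{(j)}$ or the partial-sum process of a fixed polynomial, without constant term, in $b_t'K_t^{(1)},\dots,b_t'K_t^{(n)}$. Let $\mathcal P$ be a deterministic partition of $[s,T)$ into intervals, and let $\eta>0$. Given $h_s$, except with negligible probability, each of*
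$$\max_{t\ge s}|b_t|,\qquad\sum_{t\ge s}|K_t^{(j)}|^2,\qquad\max_{J\subset[s,T)}|\Delta_JX|,\qquad\sum_{J\in\mathcal P}(\Delta_JX)^2$$
*is at most $T^\eta$.*

*Proof.* Take $u=\mu$ in (A2). Jensen's inequality gives $(\mathbb E_s\sum|\mu_t|^2)^2\le\mathbb E_s\sum|\mu_t|^2$, so $\mathbb E_s\sum_{t\ge s}|\mu_t|^2\le1$.

We show by induction that $P^{(j)}$ is bounded and that
$$\mathbb E_s\sum_{t\ge s}\big|\mathbb E_tP_{t+1}^{(j)}-P_t^{(j)}\big|\le C.\tag{11}$$
This is trivial for $j=0$. Suppose it holds for all $l<j$. Telescoping $(P^{(l)})^2$ bounds $\mathbb E_s\sum_t\operatorname{Var}_t(P_{t+1}^{(l)})$. By (A1), $G^{(l)}$ and $H^{(l)}$ are bounded. Since
$$H_t^{(l)}=\mu_t\,\mathbb E_tP_{t+1}^{(l)}+\operatorname{Cov}_t(P_{t+1}^{(l)},b_t),$$
the sum $\mathbb E_s\sum_t|H_t^{(l)}|^2$ is bounded too.

By (5), each $K^{(i)}$ with $i\le j$ is a combination of these $H^{(l)}$ with bounded matrix coefficients. It is therefore bounded, and so is $\mathbb E_s\sum_t|K_t^{(i)}|^2$. Finally,
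$$\mathbb E_tP_{t+1}^{(j)}-P_t^{(j)}=\sum_{l<j}H_t^{(l)\prime}K_t^{(j-l)}.$$
Cauchy–Schwarz gives (11). Since $P_T^{(j)}=0$, it also bounds $P^{(j)}$.

Write $\Delta X_t=X_{t+1}-X_t$. For each $X$ in the statement, all conditional moments of $\Delta X_t$ are bounded, and
$$\mathbb E_s\sum_{t\ge s}\big(|\mathbb E_t\Delta X_t|+\mathbb E_t|\Delta X_t|^2\big)\le C.$$
For $P^{(j)}$ this was just shown. In the polynomial case each summand is at most $C\sum_{i\le n}|K_t^{(i)}|^2$, because $\mu=K^{(1)}$.

If $f_t\ge0$ is adapted and $\mathbb E_s\sum_{t\ge s}f_t\le C$ at every history, then $\mathbb E_s(\sum_{t\ge s}f_t)^p\le p!\,C^p$. This follows by ordering the $p$ indices and conditioning successively. Hence all moments of the following are bounded: $\sum_t|K_t^{(j)}|^2$, the total variation of the drift of $X$, and the predictable variation of its martingale part $\mathcal M$.

The inequalities of Burkholder (1973) state that, for $p\ge2$ and $\mathcal M_s=0$,
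$$\mathbb E_s\max_t|\mathcal M_t|^p+\mathbb E_s\Big(\sum_{J\in\mathcal P}(\Delta_J\mathcal M)^2\Big)^{p/2}\le C_p\,\mathbb E_s\Big[\langle\mathcal M\rangle_T^{p/2}+\sum_t|\Delta\mathcal M_t|^p\Big].$$
The right side is $O(T)$ for every $p$. Markov's inequality with large $p$, together with (A1), finishes the proof. □

## Appendix B. Proofs of Lemmas 1–3

**Proof of Lemma 1.** Put $g_t=\mathbb E_t[yY_{t,T}]$. We claim that the feedback (7) satisfies
$$\mathbb E_t[x_T-y]=P_tx_t-g_t.$$
This holds at $t=T$. If it holds at $t+1$, then (5) gives
$$\mathbb E_t[x_T-y]=x_t\mathbb E_tP_{t+1}+H_t'u_t-\mathbb E_tg_{t+1}=P_tx_t-\mathbb E_t[(1-b_t'K_t)g_{t+1}],$$
which proves the claim. It follows that
$$\theta\,\mathbb E_t[b_t(y-x_T)]=\theta\big(\mathbb E_t[b_tg_{t+1}]-H_tx_t-G_tu_t\big)=u_t.$$

The adjoint of $\mathcal B$ is $(\mathcal B^*\xi)_t=\mathbb E_t[b_t\xi]$. Thus $u=\theta\mathcal B^*(y-x_0-\mathcal Bu)$. With $\mathcal A=\mathcal B^*\mathcal B$, comparison of coefficients gives
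$$u^{(n)}=(-\mathcal A)^{n-1}\mathcal B^*(y-x_0)=(-1)^{n-1}\mathcal A^nu^*.$$

The spectrum of $\mathcal A$ lies in $[1/\chi,1]$. The rescaled Chebyshev polynomial $f$ of degree $n_0$ has $f(0)=1$, and on this interval it satisfies
$$|f|\le2\Big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^{n_0}\le2e^{-2n_0/\sqrt\chi}$$
(Saad (2003)). Choose the $c_n$ so that $\sum c_nu^{(n)}=(I-f(\mathcal A))u^*$. The spectral theorem and $\|\mathcal Bu^*\|\le\|y-x_0\|$ give the bound. □

**Proof of Lemma 2.** We compute modulo $\theta^{n+1}$. Put
$$\widetilde K_t=\sum_{i\le d}\theta^iK_t^{(i)},\qquad a_t=\sum_{i\le d}\theta^ia_t^{(i)}.$$
The last term in (6) has order at least $2d+1\ge n+1$. Hence
$$P_t=\mathbb E_t[e^{a_t}P_{t+1}+C_t],\qquad C_t=P_{t+1}\big((1+a_t/2)^2-e^{a_t}\big)+\theta^{-1}|\widetilde K_t|^2.\tag{12}$$
Every monomial of $C_t$ contains at least two coordinates of gains.

Let $s_i(t)$ be the left endpoint of the window of $\mathcal P_i$ containing $t$. Define
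$$Z_t=\exp\Big(\sum_{i\le d}\theta^ia^{(i)}_{[s_i(t),t)}\Big)\quad(t<T),\qquad Z_T=1.$$
Then $Z_t$ is known at time $t$, and $Z_s=1$. Multiplying (12) by $Z_t$ and summing gives
$$P_s=1+\mathbb E_s\sum_tZ_tC_t+\mathbb E_s\sum_t(Z_te^{a_t}-Z_{t+1})P_{t+1}.\tag{13}$$
The first sum yields expressions of the first kind.

Because the partitions are nested, the windows ending at time $t+1$, if any, are those of levels $i_0,\dots,d$ for some $i_0$. We pass from $Z_te^{a_t}$ to $Z_{t+1}$ by removing their exponential factors in the order $d,d-1,\dots,i_0$. The last sum in (13) therefore equals
$$\sum_{i\le d}\ \sum_{J=[t_1,t_2)\in\mathcal P_i}Z_{t_1}\big(e^{\theta^ia_J^{(i)}}-1\big)\exp\Big(\sum_{j<i}\theta^ja_J^{(j)}\Big)\big(P_{t_1}+\Delta_JP\big).$$

Expand this expression. Every monomial at level $i$ contains $\theta^ia_J^{(i)}$, so only coefficients $P^{(l)}$ with $l\le n-i$ occur. Every monomial also contains a second factor $a_J^{(j)}$ or $\Delta_JP^{(l)}$, except for those in $\theta^iZ_{t_1}P_{t_1}a_J^{(i)}$. The monomials with a second factor are of the second kind.

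In the exceptional term, $Z_{t_1}P_{t_1}$ is known at time $t_1$. Under the expectation we may therefore replace $a_J^{(i)}$ by $-2\sum_{t\in J}K_t^{(1)\prime}K_t^{(i)}$. This gives expressions of the first kind. Taking the coefficient of $\theta^n$ proves the lemma. □

**Proof of Lemma 3.** Let $U_j$ be a walk with independent $\pm1$ steps of mean $c$. The ballot theorem states that, given $U_j$, the probability of no return to zero in steps $1,\dots,j$ is $|U_j|/j$. Hence
$$\mathbb E\big[\operatorname{sign}(U_M);\ \text{no return by }M\big]=\mathbb EU_M/M=c.$$
Independence now gives the mean of (9).

The probability of no return by step $j$ is $\mathbb E|U_j|/j\le(c^2+1/j)^{1/2}$. So both walks of index $J$ avoid zero for $j$ steps with probability at most
$$\frac{\alpha_J^2+\beta_J^2}{2B^2}+\frac1j.$$
Summing shows that the expected number of survivors is at most $2$, and the expected number of pairs of steps is at most $M(3+\ln M)$.

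These two counts are sums over $J$ of independent variables bounded by $1$ and by $M$, respectively. Chernoff's bound gives the claim. □

## Appendix C. Proofs of Theorems 3 and 1

We use three rules for building samplers.

- **Polynomials.** A fixed polynomial in sampled quantities is sampled by using an independent copy for each factor.
- **One-step expectations.** For bounded $X$, the quantities $\mathbb E_t[Xb_t]$ and $\mathbb E_t[Xb_tb_t']$ need one call and one sample of $X$. Clipping $b_t$ at $T^\eta$ adds negligible bias.
- **Long sums.** Suppose $\ell\le T$ numbers have samplers bounded by $B$, where $1\le B\le T$, and their sum has absolute value at most $B$. Average $\ell$ samples of each number, add the averages, and clip at $B(2+\ln T)$. This uses $\ell^2$ samples. By Hoeffding's inequality, the clipping adds negligible bias.

Inherited biases grow by at most a fixed power of $T$. We absorb this by taking $p$ larger in the subroutines.

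**Proof of Theorem 3.** Suppose that $P^{(l)}$ has cost exponent $\log_2(l+1)$ for all $l<n$. This is trivial for $l=0$. By (5), $K^{(i)}$ is a polynomial in the entries of $G^{(l)}$ and $H^{(l)}$ with $l<i$. The first two rules give it cost exponent $\log_2i$ for $i\le n$. It remains to treat $P^{(n)}$.

Simulate a path from $h_s$. Call it *good* if the bounds of Lemma 5 hold for the finitely many processes and partitions in Lemma 2.

On a good path, every factor in Lemma 2 has a sampler of size $T^{O(\eta)}$ whose bias is as small a power of $T$ as we wish. For the sums $a^{(j)}_J$ this follows from the third rule. Also $\sum_J(\alpha_J^2+\beta_J^2)\le T^{O(\eta)}$. Thus Lemma 3 applies to the means of these samplers with $B=T^{O(\eta)}$.

We count calls, omitting factors $T^{O(\eta)}$. The walks for an expression of the first kind cost
$$T\cdot T^{\log_2d}\le T^{\log_2N}.$$
For an expression of the second kind at level $i$, (8) bounds the cost of the walks by a constant times
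$$\frac T{\ell_i}\Big(\ell_i^2\,T^{\log_2i}+T^{\log_2(N-i)}\Big)\le T^{\log_2(4i(N-i)/N)}+2T^{\log_2N}\le3T^{\log_2N}.\tag{14}$$
The last step is the inequality $4i(N-i)\le N^2$.

At most $\ln^2T$ samples of the products $\gamma_J$ are needed. Each of their factors costs at most $T^{\log_2N}$. For a sum over part of a window of $\mathcal P_j$, this follows from $\ell_j^2\le T\ell_j$ and the bound on the first term in (14). For the other factors it follows from the induction hypothesis. The path itself costs at most $T$ calls.

The algorithm returns zero when a limit in Lemma 3 is exceeded. Its size and cost bounds therefore hold on every path. On good paths, this stopping changes the mean negligibly. Bad paths have negligible probability, and the sums in Lemma 2 have $L^2$ norm polynomial in $T$, so bad paths also contribute negligible bias. Since $\eta$ is arbitrary, the induction is complete. □

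**Proof of Theorem 1.** Clip $y$ at $\pm4/\sqrt\varepsilon$. By (A1), this changes $y$ by at most $\sqrt\varepsilon/4$ in $L^2$. The projection $\mathcal Bu^*$ changes by no more.

Apply Lemma 1 to the clipped problem with $n_0=\lceil D/2\rceil$, and put $\bar u=\sum c_nu^{(n)}$. The error in that lemma is at most $4\varepsilon\le\sqrt\varepsilon/2$. By (2) and (A2), it suffices to construct adapted estimates $\widehat u_t$ with
$$\sum_t\mathbb E|\widehat u_t-\bar u_t|^2\to0.\tag{15}$$

Each coefficient of $\ln Y_{s,t}$ of order at most $n_0$ is a partial sum of the type covered by Lemma 5. Its terms involve only $K^{(1)},\dots,K^{(n_0)}$. On a good path, the third rule and then the first sample the coefficients of $Y_{s,t}$ with $T^{2+\log_2n_0+O(\eta)}$ calls. By simulating one future path and applying the same argument, we see that the coefficients of $v_t$ have cost exponent $2+\log_2n_0$.

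By (7), $\bar u_t$ is a sum of $O(T)$ terms. After renaming $\eta$, on a good real history each term has a sampler of size $O(T^\eta)$ and bias $O(T^{-2})$ that uses $O(T^{2+\log_2n_0+\eta})$ calls. Average $\lceil T^{2+3\eta}\rceil$ independent samples of each term. The mean squared error at each date is then $O(T^{-1-\eta})$.

Bad real histories have negligible probability. The clipped estimates and the $L^4$ norm of $\bar u_t$ are polynomially bounded, so these histories contribute negligibly. This proves (15).

The number of calls per date is $O(T^{5+\log_2n_0+4\eta})$. Since $n_0<D$, this is at most $T^{5+\log_2D}$ for small $\eta$ and large $T$. □

## Appendix D. Proof of Lemma 4

Constants here depend only on $k$ and $\delta$. Note that $L\asymp T$.

**Step 1: reduction to one block.** Fix a block or leaf $v$. Condition on the algorithm's random seed and on all hidden variables that are not at or below $v$. The algorithm then becomes a deterministic adaptive strategy for reading leaves at or below $v$.

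Let $\bar{\mathbb E}$ denote expectation when the label of $v$ is replaced by a fair bit. The true conditional probability of label $1$ lies in $[\delta,1-\delta]$. So the true conditional expectation of a nonnegative variable lies between $2\delta$ and $2$ times its $\bar{\mathbb E}$-expectation.

Under $\bar{\mathbb E}$, the process $\pi_v$ is the posterior martingale. Its increments are orthogonal, so
$$\mathbb E\sum_{v\text{ of height }j}\ \sum_{\text{reads}}(\Delta\pi_v)^2\le\mathcal I_j/\delta.\tag{16}$$

Now let $v$ be a block. Write $\mathrm{Aff}=\sum\sqrt{\Lambda_v^0\Lambda_v^1}$, where the sum is over complete transcripts of reads below $v$. Then
$$\bar{\mathbb E}\Big(\pi_v^{\rm final}-\frac12\Big)^2=\frac18\sum\frac{(\Lambda_v^1-\Lambda_v^0)^2}{\Lambda_v^1+\Lambda_v^0}\le\frac12(1-\mathrm{Aff}).\tag{17}$$

Suppose read $i$ goes through the child $c$ of $v$, and write $\pi$ for the current value of $\pi_c$. Let $p_0,p_1$ be the probabilities of answer $1$, given the earlier answers and given label $0$ or $1$ for $c$.

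Given the label $\omega$ and signs $\sigma$ of $v$, and the earlier answers, the probability of answer $1$ is $\varphi_i(S_\sigma^\omega)$, where
$$\varphi_i(x)=p_0+(p_1-p_0)\frac{F(x)\pi}{F(x)\pi+(1-F(x))(1-\pi)}.$$
We have $\varphi_i\in[\delta,1-\delta]$, because an unread leaf has conditional probability in this range given all other hidden variables.

Give the read the weight
$$w_i=\big(\pi(1-\pi)(p_1-p_0)\big)^2+\tau,\qquad\tau=T^{-k-1}.$$
This weight is determined by the transcript before the answer, and $\tau\le w_i\le1$. Differentiation in $F$ and Bayes' rule give
$$|\varphi_i(x)-\varphi_i(x')|\le C\sqrt{w_i/L}\,|x-x'|,\qquad w_i\le(\Delta\pi_c)^2+\tau.\tag{18}$$

Let $W$ be the total weight of the reads below $v$. We shall prove
$$1-\mathrm{Aff}\le\frac{C\ln^3T}L\,\bar{\mathbb E}W.\tag{19}$$
Summing over the blocks of height $j$, and using (16)–(18) and $Q\tau\le1/T$, then gives the lemma.

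**Step 2: pointers.** Each read follows a path through the tree of prefixes of $v$. Let $W(a)$ be the current total weight of the reads through a prefix $a$. Give each proper prefix a pointer to one of its four extensions, initially $(r,\zeta)=(1,1)$.

Before a read is answered, add its weight along its path. Then, at every $a$ on this path, move the pointer to the extension used by the read if that extension now has weight greater than $\frac23W(a)$. Call an actual change of pointer a *switch*.

After this update, every extension without a pointer has at most two thirds of its parent's weight. Since $W/\tau\le T^{2k+1}$, the path of the current read departs from the pointers only $O(\ln T)$ times.

At a switch at $a$, let $W^-(a)$ be the weight before the current read was added. We claim that
$$\sum_{\text{switches}}W^-(a)\le CW\ln^2T.\tag{20}$$
Let $\lambda(a)$ be $W(a)$ minus the weight of its heaviest extension. This quantity never decreases. We use three facts.

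- Just before a switch, the new extension had weight at most $\frac23W^-(a)$, and afterwards it is the heaviest. Hence $W^-(a)\le3\lambda^{\rm final}(a)$.
- The weight $W(a)$ more than doubles between successive switches at $a$. Hence there are $O(\ln T)$ such switches.
- A read contributes to $\lambda^{\rm final}(a)$ only where the final weight along its path drops by at least half. Hence $\sum_a\lambda^{\rm final}(a)\le CW\ln T$.

Together these prove (20).

**Step 3: a moving coupling.** If the pointer at $a$ is $(r,\zeta)$, put $(\Phi\sigma)_a=r\zeta\sigma_a$. The map $\Phi$ is a bijection determined by the transcript. The walks $S^0_\sigma$ and $S^1_{\Phi\sigma}$ have equal increments along pointer edges. On the path of the current read, therefore,
$$|S_\sigma^0-S_{\Phi\sigma}^1|\le C\ln T.\tag{21}$$

Let $\Lambda^\omega(\sigma)$ be the likelihood of the current transcript given $\omega$ and $\sigma$. We follow the quantity
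$$\Psi=\sum_{\text{transcripts}}\mathbb E_\sigma\sqrt{\Lambda^0(\sigma)\Lambda^1(\Phi\sigma)},$$
leaving finished transcripts unchanged. Initially $\Psi=1$. At the end $\Psi\le\mathrm{Aff}$, by Cauchy–Schwarz and the bijectivity of $\Phi$. It remains to bound the total decrease of $\Psi$.

An answer multiplies each summand by the affinity of two Bernoulli laws with parameters in $[\delta,1-\delta]$. By (18) and (21), this affinity is at least $1-Cw_i\ln^2T/L$. Since $\sqrt{\Lambda^0\Lambda^1}\le(\Lambda^0+\Lambda^1)/2$, all answers together decrease $\Psi$ by at most $C\ln^2T\,\bar{\mathbb E}W/L$.

A switch at $a$ either leaves $\Phi$ unchanged or composes it with the flip $\sigma\mapsto\sigma^a$ of the sign at $a$. For a fixed transcript, write $f(\sigma)=\sqrt{\Lambda^0(\sigma)}$ and $g(\sigma)=\sqrt{\Lambda^1(\Phi\sigma)}$. Let $f^a,g^a$ be their values at $\sigma^a$. The decrease caused by a flip is
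$$\mathbb E_\sigma f(g-g^a)=\tfrac12\mathbb E_\sigma(f-f^a)(g-g^a)\le\tfrac12\mathbb E_\sigma\big[(f-f^a)_+^2+(g-g^a)_+^2\big].$$
Hence all switches together decrease $\Psi$ by at most
$$\bar{\mathbb E}\sum_{\text{switches}}(1-\sqrt{\rho_a})_+^2,\qquad\rho_a=\frac{\Lambda^\omega(\sigma^a)}{\Lambda^\omega(\sigma)},\tag{22}$$
where $\rho_a$ is evaluated at the time of the switch.

**Step 4: the cost of a switch.** Given $\omega$ and $\sigma$, we have $\rho_a=\prod_i(1+\xi_i)$ over the answered reads through $a$. The $\xi_i$ are martingale differences. By (18) they have the predictable bounds $|\xi_i|\le C\sqrt{w_i/L}\le\frac12$.

Condition on the first visit to $a$. Apply the maximal Azuma inequality at each of the $O(\ln T)$ dyadic scales of $W(a)$. Except with conditional probability at most $T^{-k-4}$, at every switch at $a$,
$$\Big|\sum_i\xi_i\Big|\le C\sqrt{W^-(a)\ln T/L}.$$
Since $|\ln\rho_a|\le|\sum\xi_i|+\sum\xi_i^2$, on this event
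$$(1-\sqrt{\rho_a})_+^2\le\min\{1,\ln^2\rho_a\}\le CW^-(a)\ln T/L.$$
By (20), these terms contribute at most $C\ln^3T\,\bar{\mathbb E}W/L$ to (22).

The expected number of visited proper prefixes is at most $L\,\bar{\mathbb E}W/\tau$. Each has $O(\ln T)$ switches, and each term of (22) is at most one. The exceptional events therefore contribute at most $C\ln T\,\bar{\mathbb E}W/T^2$. This proves (19). □

## Appendix E. Proof of Theorem 2

**The assumptions hold.** Assumption (A1) is immediate. For (A2), let $\mathcal M$ be the gain $\sum u_tr_t$ before the last period. It is a martingale sum, so $\mathbb E\mathcal M^2=\sum_{t<T-1}\mathbb Eu_t^2$. If $u$ is the last position and $\bar\mu$ is the conditional mean of the last return, then
$$\mathbb E(\mathcal M+ur)^2=\mathbb E[\mathcal M^2+2\bar\mu\mathcal Mu+u^2].$$
Since $1-\bar\mu\ge1/(2R)$, this lies between $1/(2R)$ and $2$ times $\sum_t\mathbb Eu_t^2$. The same argument applies from any history. With $b=r/2$ and $\chi=8R$, we obtain (A2) for every choice of labels.

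**Values.** The optimal cost from any history is a multiple of $x^2$. Call this multiple the value. Leaves with labels $0$ and $1$ have values $1$ and $1/R$.

Consider a period with a fair return, and let $V_\pm$ be the average next values given $r=\pm1$. The current value is
$$\min_z\tfrac12\big[V_+(1+z)^2+V_-(1-z)^2\big]=\frac{2V_+V_-}{V_++V_-}.\tag{23}$$

Suppose first that, after every sequence in every block, the fraction of tickets leading to label $1$ is exactly $F(S_\sigma^\omega)$. Let the two kinds of children have values $V^0,V^1$. The value just before the ticket is drawn is then $(1-F)V^0+FV^1$.

By (23), each preceding step takes an arithmetic mean if $\omega=0$ and a harmonic mean if $\omega=1$. The value of the block is therefore the arithmetic or harmonic mean of
$$(1-F(U_L))V^0+F(U_L)V^1,$$
where $U_L$ is a simple symmetric random walk. It does not depend on $\sigma$.

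As $L\to\infty$ and then $\delta\to0$, the law of $F(U_L)$ tends to that of a fair bit. The root value therefore tends to $V_k^\omega$ from (10).

For the actual random labels, take the ticket set so large that, with probability $1-o(1)$, all the fractions are within $1/T$ of their means. This is possible by Hoeffding's inequality and a union bound, since for fixed $T$ the number of fractions is polynomial in the number of tickets. The map (23) is monotone and homogeneous, and all values lie in $[1/R,1]$. So these errors change the root value by a factor $1+o(1)$.

**The first decision tests the root label.** Let $z=u_0/2$, and let $V$ be the root value. By (23), the excess cost is at least
$$\mathbb E\Big[\frac{V+V_k^0}2\Big(z-\frac{V_k^0-V}{V_k^0+V}\Big)^2\Big].\tag{24}$$

Recursion (10) preserves the product $V_j^0V_j^1=1/R$. At each step it squares the ratio
$$\frac{\sqrt{V_j^0}-\sqrt{V_j^1}}{\sqrt{V_j^0}+\sqrt{V_j^1}}.$$
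In the limit just described, the weight in (24) is thus at least $R^{-1/2}$. The optimal $z$ is $0$ for root label $0$. For root label $1$ it is
$$g=\frac{V_k^0-V_k^1}{V_k^0+V_k^1}\ge q^{2^k},\qquad q=\frac{\sqrt R-1}{\sqrt R+1}.$$

Since $R\ge8$, we have $\ln(1/q)\le\frac{16}7R^{-1/2}<8/\sqrt\chi$. Together with $2^{k+6}\le D$ and $\varepsilon\le1/(8R)\le1/64$, this gives
$$g^2>\varepsilon^{1/4}\ge\sqrt{8\varepsilon}\ge8\varepsilon\sqrt R.$$

Guess root label $1$ when $z>g/2$. For an $\varepsilon$-optimal learner, (24) and Markov's inequality bound the limiting error probability by $4\varepsilon\sqrt R/g^2<\frac12$. Fix $\delta$ small enough that the error probability is at most $\frac12-c$ for all large $T$, with $c>0$.

The Bayes error is $\frac12-\mathbb E|\pi_{\rm root}-\frac12|$. Hence the calls made at date $0$ satisfy $\mathcal I_k\ge c^2$.

**Counting calls.** If $Q>T^k$, there is nothing to prove. Otherwise, $k$ applications of Lemma 4 give
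$$c^2\le\Big(\frac{C\ln^3T}T\Big)^kQ+o(1).$$
So $Q\ge c'(T/\ln^3T)^k$ for some $c'>0$. Since $k>\log_2D-7$, the theorem follows. Reading one leaf determines the exact one-step law, so the argument also covers the stronger simulator. □

## Appendix F. Proof of Proposition 1

Put
$$\Sigma_t=\mathbb E_t[r_tr_t'],\qquad\bar\mu_t=\mathbb E_tr_t,\qquad s_t=\bar\mu_t'\Sigma_t^{-1}\bar\mu_t.$$
Then $1+\mathrm{SR}_t^2=(1-s_t)^{-1}$, so $\sum_ts_t\le\ln R$. For a strategy $u$, let $g_t=\sum_{j<t}r_j'u_j$ and $e_t=(u_t'\Sigma_tu_t)^{1/2}$. We have $|\bar\mu_t'u_t|\le\sqrt{s_t}\,e_t$. Separating the martingale part from the drift, and applying Cauchy–Schwarz to the drift, gives
$$\mathbb Eg_T^2\le(1+\sqrt{\ln R})^2\sum_t\mathbb Ee_t^2.$$

For the reverse inequality, put $\phi_t=4\prod_{j<t}(1-s_j)^{-1}-2\in[2,4R]$. The number $\phi_{t+1}$ is known at time $t$, and $\phi_{t+1}-\phi_t=s_t(\phi_{t+1}+2)$. Therefore
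$$\mathbb E_t[\phi_{t+1}g_{t+1}^2]-\phi_tg_t^2-e_t^2\ge s_t(\phi_{t+1}+2)g_t^2-2\phi_{t+1}\sqrt{s_t}\,|g_t|e_t+(\phi_{t+1}-1)e_t^2.$$
The right side is nonnegative, because $(\phi+2)(\phi-1)\ge\phi^2$ for $\phi\ge2$. Summing gives $\sum_t\mathbb Ee_t^2\le4R\,\mathbb Eg_T^2$. Both estimates hold from any starting history.

Set $b_t=r_t/(\sqrt\nu\,(1+\sqrt{\ln R}))$, and absorb this constant and the discount factors into the control. Then (A1) and (A2) hold with
$$\chi=4\nu R(1+\sqrt{\ln R})^2.$$
Theorem 1 gives the upper bound. The markets of Section 5 satisfy (4) with $\nu=1$, so the proof of Theorem 2 with $\chi=8R$ gives the lower bound. □
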